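# CVaR Regression with Unequal Probabilities: Addition Theorems and Exact Conic Formulations of Spectral Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional value-at-risk (CVaR) regression is a linear program of polynomial size when the $\nu$ observations are equally probable. We study what replaces this reduction for arbitrary fixed probabilities, allowing real coefficients that depend on them. The main theorem classifies spectral risk measures with a piecewise analytic distortion. If every piece has an algebraic addition theorem, there is an exact second-order cone program of polynomial size for every probability vector. Otherwise, for almost every probability vector in an open set, every exact algebraic program needs $2^{\nu-2}$ coefficients, even if it is semidefinite, nonconvex, or mixed-integer. CVaR regression is on the exponential side for almost all probability vectors. Nevertheless, it has an exact exponential cone program of polynomial size for every probability vector. This follows from a construction for distortions with piecewise monotone, moderately varying curvature. We also give an explicit linear program for CVaR regression whose size is polylogarithmic in the accuracy and the smallest probability.

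**Keywords:** CVaR regression; superquantile; spectral risk measure; extended formulation; addition theorem; second-order cone; exponential cone

## 1. Introduction

The main results can be outlined briefly. A spectral risk measure is specified by a concave distortion $g$. For piecewise analytic $g$, we determine when it has exact semidefinite programs of polynomial size for all probability vectors. This happens precisely when, on each piece and for some $k$, the $2^k$ functions
$$g\Big(u_0+\sum_{i\in S}u_i\Big),\qquad S\subseteq\{1,\dots,k\},$$
satisfy a polynomial equation. Second-order cones then suffice. Without such an equation, integer variables and nonconvex polynomial constraints do not help. The distortion behind CVaR regression fails this test, but exponential cones restore polynomial size.

CVaR regression was introduced by Rockafellar et al. (2014) within the quadrangle theory of Rockafellar and Uryasev (2013). Golodnikov et al. (2019) reduced it to a linear program by identifying its deviation with a finite mixture of CVaR deviations. They assumed equally probable atoms and left unequal probabilities outside their scope. The survey of Royset (2022) states the linear programming reduction under the same assumption. Unequal probabilities arise in importance sampling, scenario reduction, and the discounting of old observations. The partition defining the mixture then runs through subset sums of the probabilities, which can be exponentially many.

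We use "CVaR regression" for this optimization problem. Its solution need not equal the conditional CVaR (Li et al. 2026).

The same question arises for all spectral risk measures (Acerbi 2002). With equal probabilities, each has a small linear program (Ogryczak and Śliwiński 2003; Goemans 2015). With arbitrary weights, the published compact formulations known to us treat particular functions:

- piecewise linear functions (Rockafellar and Uryasev 2000);
- quadratic functions, through Gini's mean difference (Yitzhaki 1982);
- fractional-linear functions, in queueing (Bertsimas et al. 1994);
- exponential functions, in auction theory (Alaei et al. 2012).

Our proofs use several known ideas. Formulations come from factorizations of slack matrices (Yannakakis 1991; Gouveia et al. 2013), and the gap between a convex function and its tangent is such a slack (Fawzi et al. 2022). Lower bounds by transcendence degree appear in Fiorini et al. (2012) and Gouveia et al. (2015). Hrubeš (2020) absorbs small signed computations into a positive term. The main work here is in the upper bounds. They must hold for arbitrarily small probabilities, near singularities of $g$, and when the addition theorem determines $g$ only implicitly.

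Section 2 gives definitions and reduces the problem to short intervals. Section 3 proves the classification. Section 4 builds formulations from the distortion itself. Section 5 treats CVaR regression, and Section 6 examines standard distortions. Appendix A contains the explicit linear program, and Appendices B–D prove the lemmas.

## 2. Spectral Risk Measures, Formulations, and Certificates

A *distortion* is a continuous, concave, nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. Write $w=-g''$, in general a measure. A random value has atoms $x_1,\dots,x_\nu$, $\nu\ge2$, with probabilities $p_i>0$. Put $p(S)=\sum_{i\in S}p_i$. Unless stated otherwise, $C$ denotes constants depending only on $g$.

For an ordering $\pi$ of the atoms, divide $[0,1]$ into consecutive intervals $I_i$ of lengths $p_i$ in that order. The spectral risk measure is
$$\mathcal R_{g,p}(x)=\max_\pi\, y^\pi\cdot x,\qquad y_i^\pi=\int_{I_i}g'.$$
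Every $x$ can be written as $c\mathbf 1+\sum c_S\mathbf 1_S$ with nested sets $S$ and $c_S\ge0$. Then
$$\mathcal R_{g,p}(x)=c+\sum c_S\,g(p(S)).\tag{1}$$

**Conic formulations.** Let $\mathcal K$ consist of $\mathbb R_+$ and some closed convex cones in $\mathbb R^3$. A *$\mathcal K$-formulation of size $r$* is an identity
$$\mathcal R_{g,p}(x)=\min\{\xi_0:(x,\xi_0,\xi)\in\mathcal L,\ \xi\in K_1\times\dots\times K_r\}\quad\text{for all }x,$$
where $K_i\in\mathcal K$ and $\mathcal L$ is a linear subspace. These may depend on $g$ and $p$. The second-order cone is isomorphic to the cone of positive semidefinite $2\times2$ matrices. The exponential cone is the closure of $\{(\lambda,u,v):\lambda,u>0,\ v\ge u\ln(u/\lambda)\}$. Each is linearly isomorphic to its dual.

**Algebraic formulations.** For lower bounds we allow any minimization problem that attains the value $\mathcal R_{g,p}(x)$ for all $x$, and whose objective and constraints are semialgebraic in $x$ and the variables. Some variables may be required to be integers. The *coefficients* are the real constants needed, besides rational numbers, to write the problem down.

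A semidefinite program with an $r\times r$ matrix inequality, affine in $x$ and the variables, is an example. After equations and redundant variables are eliminated, it has at most $r^2$ variables and $(r+\nu)^4$ coefficients.

**Certificates.** A *kernel* is a real function $F(\sigma,z)$ of two arguments. It has *cost* at most $r$ if it is a sum of $r$ terms $\langle A(\sigma),B(z)\rangle$, where $A$ takes values in a cone of $\mathcal K$ and $B$ in its dual. The cost is *linear* if only $\mathbb R_+$ is used. We write $F\sqsubseteq D$ at cost $r$ if both $D+F$ and $D-F$ have cost at most $r$. Four rules are used throughout.

- **(R1)** Costs add under sums, and under partitions of the range of either argument. Substituting a function into either argument does not increase cost.
- **(R2)** If $F\sqsubseteq D$ at cost $r$ and $F'\sqsubseteq D'$ at linear cost $r'$, then $FF'\sqsubseteq DD'$ at cost $2rr'$. Indeed, $2(DD'\pm FF')=(D+F)(D'\pm F')+(D-F)(D'\mp F')$.
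- **(R3)** If $F=\sum_{i=1}^jA_i(\sigma)B_i(z)$ with scalar factors and $\sum_i\sup|A_i|\sup|B_i|\le L$, then $F\sqsubseteq L$ at linear cost $2j+1$. This follows from (R2).
- **(R4)** Let the first argument be a set $S$ of atoms. Suppose that, for each value of the second argument, $F$ is a sum of nonnegative functions of at most three indicators $1\{i\in S\}$. Then $F$ has linear cost at most $8\nu^3$: use one term for each triple of atoms and each pattern of indicators.

The *slack* is the kernel $M(S,\pi)=g(p(S))-y^\pi\cdot\mathbf 1_S$.

**Lemma 1.** *If $M$ has cost $r$, then $\mathcal R_{g,p}$ has a $\mathcal K$-formulation of size $r$.*

**Proof.** Write $M=\langle A(S),B(\pi)\rangle$ over the product cone. Impose $\xi_0-y^\pi\cdot x=\langle\xi,B(\pi)\rangle$ for all $\pi$. Every feasible point has $\xi_0\ge\mathcal R_{g,p}(x)$. By (1), equality is attained with $\xi=\sum c_SA(S)$. □

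Call $g$ *regular* if there is a finite set $E\subset[0,1]$ containing $0$ and $1$ with the following property. On each component of $[0,1]\setminus E$, either $g$ is affine, or $w$ is a positive monotone $C^1$ function with
$$|w'(t)|\le C\,w(t)/d(t),\qquad d(t)=\operatorname{dist}(t,E).\tag{2}$$

A *window* is a pair $(t,\eta)$ with $t\notin E$, $w(t)>0$, and $0<\eta\le d(t)/2$. For a window, put
$$\kappa=w(t),\qquad \mu=\frac{\eta}{100\nu},\qquad \varepsilon=\frac1{600\nu^3},$$
$$h(\theta)=g(\theta)-g(t)-g'(t)(\theta-t)+\tfrac\kappa2(\theta-t)^2,\qquad h_q(\theta)=h(\theta+q)-h(\theta).$$
By (2),
$$|h^{(j)}|\le C\kappa\eta^{3-j}/d(t)\quad\text{on }[t-\eta,t+\eta],\qquad j=0,1,2.\tag{3}$$

Let $z$ range over the points of the box $\prod_j[0,p_j]$ whose coordinate sum $|z|$ is within $\eta/4$ of $t$. Let $\sigma$ range over the vertices of the box with the same property. Put $\Delta=\|z-\sigma\|_1$. Since $\sigma$ determines the sign of $z_j-\sigma_j$,
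$$\sum_j\lambda_j(z_j-\sigma_j)\sqsubseteq\Delta\quad\text{at linear cost }2\nu\text{, if all }|\lambda_j|\le1.\tag{4}$$

The window is *certified at cost $r$* if $|h'|\le\varepsilon\kappa\eta$ on $[t-\eta,t+\eta]$ and each of the following holds at cost $r$:
$$h(|z|)-h(|\sigma|)\sqsubseteq\varepsilon\kappa\eta\,\Delta,\tag{5}$$
$$h_q(|z|)-h_q(|\sigma|)\sqsubseteq\varepsilon\kappa q\,\Delta\qquad(0<q\le\mu).\tag{6}$$

**Lemma 2.** *Let $g$ be regular and $A,A'\ge1$. Suppose that, for all $\nu$ and $p$, every window with $\eta=\nu^{-A}d(t)$ is certified at cost $\nu^{A'}$. Then every $\mathcal R_{g,p}$ has a $\mathcal K$-formulation of size at most $\nu^{A''}$, where $A''$ depends only on $A$, $A'$, and $|E|$.*

**Proof.** See Appendix B. □

## 3. Addition Theorems and Second-Order Cone Formulations

A distortion is *piecewise analytic* if finitely many points divide $(0,1)$ into open intervals, called pieces, on which it is real analytic. Singularities at the ends of pieces are allowed.

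For $u=(u_0,\dots,u_k)$ and $S\subseteq[k]=\{1,\dots,k\}$, write $u(S)=u_0+\sum_{i\in S}u_i$. We say that $g$ has an *algebraic addition theorem* on a piece $I$ if, for some $k$, the $2^k$ functions $g(u(S))$ are algebraically dependent over $\mathbb R$ on the convex domain
$$\mathcal U=\{u:u(S)\in I\text{ for all }S\}.$$

**Lemma 3.** *Let $g$ be piecewise analytic with an algebraic addition theorem on every piece. Then $g$ is regular. Moreover, at each end $t_0$ of a piece, $g(\theta)$ is a convergent power series in $|\theta-t_0|^{1/n}$ for some integer $n\ge1$.*

**Proof.** See Appendix C. □

**Lemma 4.** *Under the assumptions of Lemma 3, the hypothesis of Lemma 2 holds with second-order cones, for some $A,A'$ depending only on $g$.*

**Proof.** See Appendix D. □

**Theorem 1.** *Let $g$ be a piecewise analytic distortion.*

1. *If $g$ has an algebraic addition theorem on every piece, then $\mathcal R_{g,p}$ has a second-order cone formulation of size at most $\nu^C$ for every $\nu$ and every $p$.*
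2. *Otherwise, for each $\nu\ge3$ there is a nonempty open set of probability vectors such that, for almost every $p$ in it, every algebraic formulation of $\mathcal R_{g,p}$ has at least $2^{\nu-2}$ coefficients. In particular, a semidefinite program needs a matrix of order at least $2^{(\nu-2)/4}-\nu$.*

**Proof.** Part 1 follows from Lemmas 2–4.

For Part 2, take an algebraic formulation, set $x=\mathbf 1_S$, and fix the integer variables at optimal values. By the Tarski–Seidenberg theorem, the optimal value $g(p(S))$ is algebraic over the field generated by the coefficients. Hence
$$\text{number of coefficients}\ \ge\ \operatorname{trdeg}_{\mathbb Q}\{g(p(S)):S\subseteq[\nu]\}.\tag{7}$$

Let $I$ be a piece without an addition theorem, and let $k=\nu-2$. Consider $p=(u_0,\dots,u_k,1-u([k]))$ with $u\in\mathcal U$ and all $u_i>0$. A nonzero polynomial in the $g(u(S))$ is a nonzero analytic function on $\mathcal U$, so its zero set has measure zero. There are countably many rational polynomials. Thus these $2^k$ values are algebraically independent over $\mathbb Q$ for almost every $p$, and (7) applies. □

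**Corollary 1.** *Let $g$ be piecewise analytic. Suppose that for one $\nu\ge3$, every $\mathcal R_{g,p}$ has an algebraic formulation with fewer than $2^{\nu-2}$ coefficients. Then second-order cone formulations of size $\nu^C$ exist for all $\nu$ and $p$.*

## 4. Formulations Built from the Distortion

When there is no addition theorem, other cones are needed. For a convex function $\varphi$ on an interval, let $K_\varphi$ be the closed cone generated by the points $(1,u,v)$ with $v\ge\varphi(u)$. For concave $\varphi$, use $-\varphi$. Let $\mathcal K_g$ contain $\mathbb R_+$, the cones $K_\varphi$, and their duals, where $\varphi$ is $g$ or an increment $g(\cdot+q)-g(\cdot)$, restricted to an interval of convexity or concavity.

**Theorem 2.** *If $g$ is regular, then $\mathcal R_{g,p}$ has a $\mathcal K_g$-formulation of size at most $\nu^C$ for every $\nu$ and $p$. The exponent depends only on $|E|$ and the constant in (2).*

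**Proof.** Write $s=|\sigma|$ and $\theta=|z|$. For convex $\varphi$, the *tangent gap*
$$\varphi(s)-\varphi(\theta)-\varphi'(\theta)(s-\theta)=\big\langle(1,s,\varphi(s)),\,(\theta\varphi'(\theta)-\varphi(\theta),-\varphi'(\theta),1)\big\rangle$$
has cost one over $K_\varphi$. With $s$ and $\theta$ exchanged, it has cost one over the dual cone.

Take $\eta=\nu^{-A}d(t)$, with $A$ so large that (3) gives $|h''|\le\varepsilon\kappa/3$. Then $|h'|\le\varepsilon\kappa\eta/3$.

*Proof of (6).* The function $h_q$ is an increment of $g$ plus an affine function. It is convex or concave because $w$ is monotone. So $h_q(\theta)-h_q(s)$ lies between $h_q'(s)(\theta-s)$ and $h_q'(\theta)(\theta-s)$, and both gaps have cost one. Since $|h_q'|\le\varepsilon\kappa q$, relation (6) follows from (4), (R2), and (R3).

*Proof of (5).* Divide the range of $s$ into $O(1/\varepsilon)$ intervals of length at most $\lambda=\varepsilon\eta/3$. Fix one, with midpoint $c$, and distinguish three ranges of $\theta$.

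If $\theta\ge c+\lambda$, adding and subtracting $h(c)$ gives
$$h(\theta)-h(s)\sqsubseteq\tfrac13\varepsilon\kappa\eta\,(\theta-c+\lambda/2)$$
at bounded linear cost. Also,
$$3(\theta-s)-(\theta-c+\lambda/2)=2(\theta-c-\lambda)+3(c+\lambda/2-s)$$
has linear cost two. Now (4) gives (5). The range $\theta\le c-\lambda$ is symmetric.

If $|\theta-c|<\lambda$, the two tangent gaps of $g$ place $h(\theta)-h(s)$ between
$$\big(h'(\theta)-\tfrac\kappa2(\theta-s)\big)(\theta-s)\quad\text{and}\quad\big(h'(s)+\tfrac\kappa2(\theta-s)\big)(\theta-s).$$
Write $\theta-s=(\theta-c)-(s-c)$ in the first factors. By (R3), both factors are $\sqsubseteq\varepsilon\kappa\eta$, and (5) follows from (4) and (R2).

The window is therefore certified at cost $O(\nu/\varepsilon)$. Apply Lemma 2. □

## 5. On CVaR Regression with Unequal Probabilities

Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. The risk in the CVaR quadrangle, called CVaR2 risk, is
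$$\bar{\mathcal R}_\alpha(X)=\frac1\tau\int_0^\tau \mathrm{CVaR}_{1-\theta}(X)\,d\theta.$$
Its distortion is
$$g(t)=\frac t\tau\Big(1+\ln\frac\tau t\Big)\ \text{ for }0<t\le\tau,\qquad g(t)=1\ \text{ for }t\ge\tau.\tag{8}$$

Given observations $(V_i,Y_i)$ with probabilities $p_i$, the CVaR regression slopes $c$ minimize the deviation $\bar{\mathcal D}_\alpha(V-c^TY)$, where $\bar{\mathcal D}_\alpha(X)=\bar{\mathcal R}_\alpha(X)-\mathbb E X$. The intercept is the $\mathrm{CVaR}_\alpha$ of the optimal residual (Rockafellar et al. 2014; Golodnikov et al. 2019).

**Theorem 3.** *Let $\alpha\in(0,1)$, $\nu\ge2$, and $k=\lceil\tau\nu\rceil-1$.*

1. *For every $p$, CVaR2 risk has an exponential cone formulation of size at most $\nu^C$, with an absolute constant $C$. Hence CVaR regression is an exponential cone program with that many cones.*
2. *For almost every $p$, every algebraic formulation of CVaR2 risk has at least $2^k-1$ coefficients.*
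3. *For almost every $p$, every semialgebraic rule assigning a nonempty set of optimal slopes to each one-factor data set $(V,Y)\in\mathbb R^{2\nu}$ has at least $2^k-k-2$ coefficients.*

Part 3 covers linear and semidefinite programs that return the correct slopes using any objective.

**Proof.** *Part 1.* Here $w(t)=1/(\tau t)$ on $(0,\tau)$. Thus $g$ is regular with $E=\{0,\tau,1\}$ and constant $1$ in (2). The proof of Theorem 2 uses nonlinear cones only for tangent gaps.

The tangent gap of $u\ln u$ is $H(s,\theta)=s\ln(s/\theta)-s+\theta$. It costs one exponential cone, in either order of its arguments. The tangent gap of $u\ln u-(u+q)\ln(u+q)$ equals
$$(s+q)\Big[H\Big(\frac s{s+q},\frac\theta{\theta+q}\Big)+H\Big(\frac q{s+q},\frac q{\theta+q}\Big)\Big],$$
which costs two. For regression, substitute $x_i=V_i-c^TY_i$ and subtract $p\cdot x$ from the objective.

*Part 2.* The $k$ smallest probabilities have sum at most $k/\nu<\tau$. It therefore suffices to fix a set $T$ of $k$ atoms and consider the region $p(T)<\tau$. For nonempty $S\subseteq T$, let $F_S$ be the first expression in (8) at $t=p(S)$. Regard $F_S$ as an analytic function on the whole positive orthant of $\mathbb R^T$. We claim that these functions are algebraically independent.

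Otherwise, take a relation involving as few of them as possible, and let $S$ be minimal under inclusion among the sets involved. The relation reads $\sum_jA_jF_S^j=0$, where the $A_j$ are polynomials in functions $F_{S'}$ with $S'\not\subseteq S$. By minimality, they do not all vanish identically.

Choose a point where some $A_j\ne0$, and multiply its coordinates in $S$ by $\theta$. Each $A_j$ is analytic in $\theta$ on $[0,1]$. Consequently $\ln\theta$ is algebraic over the meromorphic germs at zero. This is impossible, since it has infinitely many branches. The claim holds, and we conclude from (7) as in Theorem 1.

*Part 3.* Take $p$ for which the $2^k-1$ values above are algebraically independent. Put $f(S)=g(p(S))-p(S)>0$. For $\emptyset\ne S\subsetneq T$ and $\lambda>0$, use the data $V=\mathbf 1_S$ and $Y=\mathbf 1_S-\lambda\mathbf 1_T$. By (1),
$$\bar{\mathcal D}_\alpha(V-cY)=(1-c)f(S)+c\lambda f(T)\qquad(0\le c\le1).$$
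By convexity, all optimal slopes are at least $1$ if $\lambda<f(S)/f(T)$, and at most $0$ if $\lambda>f(S)/f(T)$. So this ratio is definable from the rule, and hence algebraic over its coefficients. Adjoining $f(T)$ and the $k$ probabilities in $T$ to these ratios recovers all $2^k-1$ values. This gives the bound. □

Exactness is essential to these lower bounds.

**Theorem 4.** *Let $0<\delta\le1/2$ and $p_*=\min(\tau,p_1,\dots,p_\nu)$. There is an explicit linear program with*
$$O\Big(\nu^2\ln\frac1\delta\,\ln\frac1{\delta p_*}\Big)$$
*variables and constraints whose value lies between $(1-\delta)\bar{\mathcal D}_\alpha(x)$ and $(1+\delta)\bar{\mathcal D}_\alpha(x)$ for every $x$.*

**Proof.** See Appendix A. □

## 6. Case Study: Standard Distortions

Suppose that $g$ is algebraic over $\mathbb R(t,e^{P_1(t)},\dots,e^{P_j(t)})$ on a piece, where the $P_i$ are real polynomials. Expand each $P_i(u(S))$ into monomials. All $2^k$ functions $g(u(S))$ are then algebraic over a field with polynomially many generators in $k$. They are dependent for large $k$, so $g$ has an algebraic addition theorem.

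In the other direction, Lemma 3 excludes $t^\gamma$ for irrational $\gamma$. It also excludes the transform $g(t)=\Phi(\Phi^{-1}(t)+\lambda)$, $\lambda>0$, of Wang (2000), where $\Phi$ is the standard normal distribution function. Indeed, $g(t)/t$ tends to infinity at zero more slowly than any power of $1/t$.

Both distortions are regular. For the Wang transform, $w'/w=(z-\lambda)/\Phi'(z)$ at $z=\Phi^{-1}(t)$. This changes sign once, and the Gaussian tail bound gives (2).

**Table 1.** Formulations of polynomial size for all probability vectors.

| Distortion | Algebraic formulation exists | Cones that suffice |
|---|---|---|
| Piecewise polynomial or exponential | Yes | Second-order |
| $t^\gamma$, rational $\gamma\in(0,1)$ | Yes | Second-order |
| $\sqrt{(1-e^{-t})/(1-e^{-1})}$ | Yes | Second-order |
| CVaR2 | No | Exponential |
| $t^\gamma$, irrational $\gamma\in(0,1)$ | No | $\mathcal K_g$ |
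| Wang transform | No | $\mathcal K_g$ |

## 7. Conclusions

For piecewise analytic distortions, an algebraic addition theorem separates polynomial from exponential worst-case size. Whenever any algebraic formulation is small for all probability vectors, a second-order cone formulation is small as well.

The linear programming reduction of CVaR regression depends on the coincidence of subset sums under equal probabilities. For almost all probability vectors, no exact linear or semidefinite reduction has subexponential size, although the objective is piecewise linear. Exponential cones give polynomial size for every probability vector.

The exact formulations use real coefficients and have large exponents. The lower bounds make no claim about a prescribed rational probability vector or about the time needed for approximate solution. We have not characterized the distortions for which exponential cones suffice.

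## Appendix A. Linear Programming Formulation for CVaR Regression

For an ordering $\pi$, let $z_j(\theta)$ be the length of $I_j\cap[0,\theta]$. For $\lambda>0$, put
$$g_\lambda(s)=\int_0^\tau\frac{2\min(s,\theta)}{(\theta+\lambda)^3}\,d\theta.$$
This equals $s/(\lambda(s+\lambda))-s/(\tau+\lambda)^2$ for $s\le\tau$ and is constant afterwards. We use the notation $\mathcal R$ also for such unnormalized distortions.

Consider the following system, which adapts the flow balance idea of Bertsimas et al. (1994):
$$y_i=v_i-\frac{z_i}{(\tau+\lambda)^2}\ge0,\qquad z_i\le p_i,\qquad\sum_iz_i=\tau,$$
$$0\le W_{ij}\le p_jv_i,\qquad\lambda v_i+\sum_j(W_{ij}-W_{ji})=\frac{z_i}{\tau+\lambda}.\tag{A1}$$
Each vector $y^\pi$ of $g_\lambda$ is feasible. Take $z_i=z_i(\tau)$, and let $v_i$ and $W_{ij}$ be the integrals over $I_i\cap[0,\tau]$ of $(\theta+\lambda)^{-2}$ and $z_j(\theta)(\theta+\lambda)^{-2}$. The balance equation is then an integration by parts.

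Conversely, summing all balance equations gives $v([\nu])=\tau/(\lambda(\tau+\lambda))$ and $y([\nu])=g_\lambda(1)$. Summing over $S$, with $s=p(S)$, gives
$$(s+\lambda)v(S)\le z(S)/(\tau+\lambda)+s\,v([\nu]).$$
For $s\le\tau$, the resulting bound on $y(S)$ is nondecreasing in $z(S)$ and equals $g_\lambda(s)$ at $z(S)=s$. For $s>\tau$, nonnegativity gives $y(S)\le g_\lambda(s)$. By the level set decomposition, the maximum of $y\cdot x$ over (A1) is $\mathcal R_{g_\lambda,p}(x)$.

Next we use quadrature, as Fawzi et al. (2019) do for the matrix logarithm. The function $F(u)=2e^{2u}/(1+e^u)^3$ has integral one and satisfies $F(u)\le2e^{-|u|}$. Its Fourier transform $\Gamma(2-i\xi)\Gamma(1+i\xi)$ decays exponentially. By Poisson summation, for a step $\beta$ of order $1/\ln(1/\delta)$,
$$\Big|\beta\sum_{j\in\mathbb Z}F(j\beta-\ln\theta)-1\Big|\le\delta/4\qquad(\theta>0).$$
Put $\theta_0=\delta p_*/2$. Keep the indices with $\lambda_j=e^{j\beta}\in[\delta\theta_0/C,\,C/\delta]$, for a large absolute $C$. There are $O(\ln(1/\delta)\ln(1/(\delta p_*)))$ of them. The truncated sum $\varphi(\theta)$ lies in $[0,1+\delta/2]$ and is at least $1-\delta/2$ on $[\theta_0,\tau]$.

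Let $\tilde g=(\beta/\tau)\sum_j\lambda_j^2g_{\lambda_j}$. Then
$$\mathcal R_{\tilde g,p}(x)-\tilde g(1)\,p\cdot x=\frac1\tau\int_0^\tau\big(\mathrm{CVaR}_{1-\theta}(X)-\mathbb EX\big)\varphi(\theta)\,d\theta.$$
The bracket is nonnegative, and constant on $(0,p_*]$. Hence $(0,\theta_0)$ carries at most a fraction $\delta/2$ of $\bar{\mathcal D}_\alpha(x)$, which gives the stated accuracy. The left side is computed by one copy of (A1) for each $j$. The dual program has the same order of size and can be minimized jointly with the slopes. □

## Appendix B. Proof of Lemma 2

Put $s=p(S)$ and let $\chi$ be the indicator of $\bigcup_{i\in S}I_i$. With $z_j(\theta)$ as in Appendix A, define
$$a(\theta)=\sum_{j\in S}(p_j-z_j(\theta)),\qquad b(\theta)=\sum_{j\notin S}z_j(\theta),\qquad m=\min(a,b).$$
Then $a'=-\chi$, $b'=1-\chi$, and $b-a=\theta-s$. Since $g(s)=g'(1-)s+\int\min(s,\theta)\,w(d\theta)$,
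$$M(S,\pi)=\int_{(0,1)}m(\theta)\,w(d\theta).\tag{A2}$$

**Step 1. Reduction to one window.** Consider the sets $S$ for which $s$ equals a given point of $E$, or lies in a given component where $g$ is affine. Split (A2) at that point, or at a fixed point of that component. The integrand can be taken to be $b$ on the left and $a$ on the right. These sets have linear cost $2\nu$.

For $t_0\in E$, the nonzero numbers $|p(S)-t_0|$ occupy $O(\nu^2\ln\nu)$ dyadic intervals. This is a weak form of a lemma of Goemans (see Radzik 1998). To see it, note that by Cramer's rule any $\nu+2$ vectors $(\mathbf 1_S,1)$ satisfy a nontrivial integer relation with coefficients bounded by $(\nu+1)!$. So one cannot find $\nu+2$ of these numbers with each more than $(\nu+2)!$ times the next.

The remaining values of $s$ are therefore covered by $O(|E|^2\nu^{A+2}\ln\nu)$ intervals $|s-t|\le\eta/20$, with $\eta=\nu^{-A}d(t)$. By (R1) and Lemma 1, it suffices to show that $M$ has polynomial cost on one such interval.

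**Step 2. The positive term.** For each $\pi$, start from $t-\eta/5$ and $t+\eta/5$. If either point is within $\mu$ of an end of some $I_i$, move it to such an end. Call the results $\theta_1,\theta_2$, and let $\ell_i$ be the length of $I_i\cap[\theta_1,\theta_2]$. Then either $\ell_i=0$ or $\ell_i\ge\min(p_i,\mu)$.

Since $\theta_1<s<\theta_2$, the part of (A2) outside $[\theta_1,\theta_2]$ has linear cost $2\nu$. Inside, $w=\kappa-h''$. All integrals below are over $[\theta_1,\theta_2]$.

Call an ordered pair $(i,j)$ *inverted* if, of these two atoms, the earlier in $\pi$ is outside $S$ and the later is in $S$. Put
$$G=\sum_{(i,j)\text{ inverted}}\ell_ip_j+\mu\,b(\theta_1)+\mu\,a(\theta_2).$$
The sum equals $\int[(1-\chi)a+\chi b]$. This integrand is $2m-((\theta-s)m)'$, so
$$2\int m-G=(s-\theta_1-\mu)\,b(\theta_1)+(\theta_2-s-\mu)\,a(\theta_2).$$
Here $s-\theta_1-\mu=(s-t+\eta/20)+(t-\eta/20-\theta_1-\mu)$ is a nonnegative function of $S$ plus a nonnegative function of $\pi$. The other factor is similar. Thus $\int m-G/2$ has linear cost $O(\nu)$. It remains to prove, at polynomial cost, that
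$$\int mh''\sqsubseteq\kappa G/2.\tag{A3}$$

**Step 3. Inserting atoms by size.** Number the atoms so that $p_1\ge\dots\ge p_\nu$. Let $l_0\ge1$ be the number of probabilities exceeding $\mu$. For $l\ge l_0$, obtain $\sigma^l$ and $z^l(\theta)$ from $(p_j1\{j\in S\})_j$ and $z(\theta)$ by setting the coordinates beyond $l$ to zero. This changes coordinate sums by at most $\eta/100$. For $\theta\in[\theta_1,\theta_2]$, relations (5) and (6) therefore apply to these points.

List the atoms $i\le l$ with $\ell_i>0$ in the order $\pi$. Label them $1$ if they belong to $S$, and $0$ otherwise. Add a label $1$ at the beginning and a label $0$ at the end. Between consecutive labels lies a *gap*: a closed subinterval of $[\theta_1,\theta_2]$, possibly a point, on which $z^l$ is constant. Let $e$ be its left label minus its right label, so that $\sum e=1$. Define
$$J_l=\sum_{\text{gaps}}e\,\big(h(|\sigma^l|)-h(|z^l|)\big).$$
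Integration and summation by parts give
$$-\int mh''=b(\theta_1)h'(\theta_1)-a(\theta_2)h'(\theta_2)+J_\nu.\tag{A4}$$

Index the gaps from left to right by $1,\dots,\nu+1$, with $e=0$ for unused indices. We claim that, for each index,
$$\frac{G}{\min(\mu,p_l)}-|e|\,\|z^l-\sigma^l\|_1\quad\text{has linear cost at most }8\nu^3.\tag{A5}$$
Suppose that $e\ne0$, $j\le l$, $j\in S$, and $z_j<p_j$ on the gap. If the adjacent label $0$ belongs to an atom $i$, then $j$ comes after $i$. Thus $G$ contains $\ell_ip_j\ge\min(\mu,p_l)p_j$. If it is the final label, then $p_j-z_j$ is a term of $a(\theta_2)$. For $j\notin S$, use the adjacent label $1$ and $b(\theta_1)$ in the same way.

Different $j$ use different terms of $G$. Each comparison depends only on the indicators of $j$ and of the two adjacent atoms. So (R4) proves (A5).

By (5), (R2), and (A5), each term of $J_{l_0}$ is $\sqsubseteq\varepsilon\kappa\eta G/\mu=100\nu\varepsilon\kappa G$.

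Now let $l>l_0$, $q=p_l$, and $\chi_l=1\{l\in S\}$. The interval $I_l$ lies inside, before, or after $[\theta_1,\theta_2]$. If it lies inside, it splits a gap into two whose values of $e$ add up to the old value. In all cases,
$$J_l-J_{l-1}=\sum_{\text{gaps after }I_l}e\,\big(h_q(|\sigma^{l-1}|)-h_q(|z^{l-1}|)\big)+(\chi_l-e_*)\,h_q(|\sigma^{l-1}|).$$
The gaps here are those of level $l$, and $e_*$ is the sum of $e$ over the gaps after $I_l$. It equals $\chi_l$, $1$, or $0$ in the three cases, respectively.

By (6) and (A5), each term of the sum is $\sqsubseteq\varepsilon\kappa G$. The last term is $\sqsubseteq\varepsilon\kappa\eta\,p_l|\chi_l-e_*|$, and $p_l|\chi_l-e_*|$ is zero or a term of $b(\theta_1)$ or $a(\theta_2)$. So this term is $\sqsubseteq100\nu\varepsilon\kappa G$. The same holds for the first two terms of (A4).

Altogether, (A4) is a sum of at most $3\nu^2$ kernels, each $\sqsubseteq100\nu\varepsilon\kappa G$ at polynomial cost. Since $300\nu^3\varepsilon=1/2$, relation (A3) follows. □

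## Appendix C. Proof of Lemma 3

Fix a piece $I$ on which $g$ is not affine, and an addition theorem with $k\ge2$. One of the $g(u(S))$ is algebraic over the field generated by the others. The substitutions $(u_0,u_i)\mapsto(u_0+u_i,-u_i)$ permute these functions transitively, so we may assume that it is $g(u([k]))$.

The vector $U(u)=(g(u(S)))_{S\ne[k]}$ is analytic on the convex set
$$\mathcal U'=\{u:u(S)\in I\text{ for }S\ne[k]\}.$$
Clearing denominators in the minimal polynomial gives a real polynomial $P(U,Y)$ with
$$P\big(U(u),g(u([k]))\big)=0\quad\text{on }\mathcal U.\tag{A6}$$
Let $Q(u)$ be the resultant of $P$ and $\partial_YP$ times the leading coefficient of $P$, evaluated at $U(u)$. It is analytic on $\mathcal U'$, and nonzero because minimal polynomials are separable. The resultant is a polynomial combination of $P$ and $\partial_YP$, and $g$ is bounded. Hence
$$|Q(u)|\le C\,\big|\partial_YP\big(U(u),g(u([k]))\big)\big|\quad\text{on }\mathcal U.\tag{A7}$$

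For $t\in\bar I$, let $H_t=\{u\in\mathcal U':u([k])=t\}$. This convex set contains the point $u^t$ whose coordinate $u_0$ is the midpoint of $I$ and whose other coordinates are $(t-u_0)/k$.

Only finitely many $t\in\bar I$ have $Q\equiv0$ on $H_t$. Otherwise they accumulate at some $t_0$. Then $Q$ has accumulating zeros along every line through $H_{t_0}$ parallel to the $u_0$-axis, so it vanishes identically.

Let $t_0$ be an end of $I$. Choose such a line through $H_{t_0}$ on which $Q\not\equiv0$. Along it, (A6) is a nontrivial polynomial equation for $g(\theta)$, with coefficients analytic at $t_0$. By Puiseux's theorem and the boundedness of $g$, this function is a convergent power series in $|\theta-t_0|^{1/n}$.

Consequently $w$ has finitely many zeros in $I$, and so does $w'$ unless it vanishes identically. Let $E$ contain, over all pieces, the ends, these isolated zeros, and the values $t$ with $Q\equiv0$ on $H_t$. The local expansions give (2), so $g$ is regular. □

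We record two further facts for Appendix D. There are an integer $m\ge1$, a number $\eta_0>0$, and a compact set $\Omega\subset I\setminus E$ such that:

- **(F1)** $w\ge d^m/C$ on $I$.
- **(F2)** Every $t\in I$ has a point $\bar u\in H_t$ with $\bar u(S)\in\Omega$ for all $S\ne[k]$, and $|Q(u)|\ge d(u([k]))^m/C$ whenever $u\in\mathcal U$ and $\|u-\bar u\|_1\le\eta_0$.

Fact (F1) follows from the local expansions. For (F2), note that the numbers $u(S)$, $S\ne[k]$, stay in the interior of a fixed compact interval $I_0\subset I$ when $u$ is within a small fixed distance of any $u^t$. Let $\Omega$ be $I_0$ with a small open neighborhood of $E$ removed. Each of these $u(S)$ is nonconstant on $H_t$. Requiring them to lie in the interior of $\Omega$ therefore removes only a bounded number of thin slabs from a ball of fixed radius in $H_t$. A nonempty relatively open set remains for every $t\in\bar I$.

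Given $t_0\in\bar I$, choose $\bar u$ in that set so that, near $\bar u$,
$$Q(u)=(u([k])-t_0)^jQ_0(u),\qquad Q_0(\bar u)\ne0.$$
Here $j=0$ unless $t_0\in E$. For $t$ near $t_0$, shift $\bar u_0$ by $t-t_0$. Compactness of $\bar I$ gives (F2).

## Appendix D. Proof of Lemma 4

Fix a window $(t,\eta)$ in a piece $I$, and $0<q\le\mu$. We use the notation of Appendix C and assume that $\eta/d(t)$ is below a sufficiently small constant. Constants do not depend on $\nu,p,t,\eta$, or $q$.

**Step 1. Small coordinates.** Define $\lambda_j\in[0,1]$ by $(1-\lambda_j)p_j=\mu\lfloor p_j/\mu\rfloor$. Put
$$\zeta_j(z)=\frac{\lambda_jz_j}{\eta}\quad(1\le j\le\nu),\qquad\zeta_0(z)=\frac1\eta\Big(\sum_j(1-\lambda_j)z_j-t\Big).$$
Then $\sum_{j=0}^\nu\zeta_j=(|z|-t)/\eta$ and $\|\zeta\|_1\le0.27$. At the vertices $\sigma$, the coordinate $\zeta_0$ takes at most $100\nu$ values, and every other coordinate takes at most two.

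For a function $F$ on the unit $\ell^1$-ball, let $F^+$ be $F$ with $\zeta_0$ increased by $q/\eta$. Put $\nabla F=(\eta/q)(F^+-F)$. Call $F$ *$(r,L)$-Lipschitz* if
$$F(\zeta(z))-F(\zeta(\sigma))\sqsubseteq L\Delta/\eta\quad\text{at cost }r.$$
Call it *$(r,L)$-tame* if both $F$ and $\nabla F$ have this property. By (4), every partial sum $\zeta_J=\sum_{j\in J}\zeta_j$ is $(2\nu,1)$-tame.

**Step 2. Solving a polynomial equation.**

*Claim. Let functions $X=(X_1,\dots,X_j)$ and $Y$ satisfy a polynomial equation $\Psi(X,Y)=0$. Assume that $j$, the degree and coefficients of $\Psi$, and the functions $X_i,Y,\nabla X_i,\nabla Y$ are bounded by a constant. Assume that $|\partial_Y\Psi(X,Y)|\ge\gamma$, where $0<\gamma\le1$, and that monomials divisible by $Y^2$ have coefficients at most $c_1\gamma$ in absolute value. If $c_1$ is a sufficiently small constant and the $X_i$ are $(r,L)$-tame, then $Y$ is $(Cr,CL/\gamma^2)$-tame.*

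Call a kernel *simple of norm $L'$* if it has the form in (R3) with boundedly many terms and bound $L'$. Write $X,Y$ for the values at $\zeta(\sigma)$ and $X',Y'$ for those at $\zeta(z)$. Put $\delta=Y'-Y$. Expand both sides of
$$\Psi(X,Y')-\Psi(X,Y)=\Psi(X,Y')-\Psi(X',Y')$$
and divide by $\partial_Y\Psi(X,Y)$, which depends only on $\sigma$. This gives
$$W:=\delta+\Lambda\delta^2=\sum_i\Lambda_i(X_i'-X_i),\tag{A8}$$
where $\Lambda$ is simple of norm $Cc_1$ and the $\Lambda_i$ are simple of norm $C/\gamma$.

The last expression shows that $W\sqsubseteq(CL/\gamma)\Delta/\eta$ at cost $Cr$. The middle expression shows that $W$ is simple of bounded norm. By (R2), $W^2$ satisfies a bound of the same form. Next,
$$W^2\pm\Lambda\delta^2=\delta^2\big((1+\Lambda\delta)^2\pm\Lambda\big).$$
The kernel $\delta^2$ is the inner product of two positive semidefinite $2\times2$ matrices, so it costs one second-order cone. For small $c_1$, the bracket is $1$ plus a simple kernel of norm at most $1$, and has bounded linear cost. Hence $\Lambda\delta^2\sqsubseteq W^2$ at bounded cost. Since $\delta=W-\Lambda\delta^2$, the function $Y$ is $(Cr,CL/\gamma)$-Lipschitz.

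This argument used only the Lipschitz property of the $X_i$. It also applies to $Y^+$, because $X^+=X+(q/\eta)\nabla X$.

Finally, expand $\Psi(X^+,Y^+)-\Psi(X,Y)=0$ in the same way. We get $\Psi_0\nabla Y=\sum_i\Psi_i\nabla X_i$, where $\Psi_0,\dots,\Psi_j$ are polynomials in $X,Y,X^+,Y^+$ with bounded coefficients, and $|\Psi_0|\ge\gamma/2$. Applying the preceding argument to this linear equation for $\nabla Y$ proves the claim.

**Step 3. Taylor remainders.** Let $N=3m+3$, and let $t'$ be $t$ or a point of $\Omega$. Fix small neighborhoods of the ends of $I$ that miss $\Omega$ and lie well inside the ranges of convergence in Lemma 3.

If $t'$ lies in the neighborhood of an end $t_0$, put
$$\omega=\frac\eta{t'-t_0},\qquad y(x)=\frac n\omega\big((1+\omega x)^{1/n}-1\big).$$
Otherwise put $y(x)=x$. In both cases, the inverse $x(y)$ is $y$ plus a polynomial of bounded degree with coefficients $O(\eta/d(t'))$. By Step 2, each $y(\zeta_J)$ is $(C\nu,C)$-tame.

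In the first case, $|t'+\eta x-t_0|^{1/n}$ is affine in $y$, with slope at most $\eta^{1/n}$ in absolute value. Use Taylor's formula to order $nN$ in this variable, or to order $N$ in the second case. We obtain
$$g(t'+\eta x)=T_{t'}(y(x))+\eta^Nv_{t'}(x)\qquad(|x|\le1).\tag{A9}$$
The polynomial $T_{t'}$ has bounded degree and coefficients. The function $v_{t'}$ and its first two derivatives are bounded.

**Step 4. Recursion.** We show that $v_{t'}(\zeta_J)$ is tame for every $J\subseteq\{0,\dots,\nu\}$.

If $|J|<k$, then $\zeta_J(\sigma)$ takes $O(\nu)$ values. Fix one. The difference $v_{t'}(\zeta_J(z))-v_{t'}(\zeta_J(\sigma))$ is then $\zeta_J(z)-\zeta_J(\sigma)$ times a bounded function of $z$. The same holds after applying $\nabla$. Thus $v_{t'}(\zeta_J)$ is $(C\nu^2,C)$-tame.

If $|J|\ge k$, split $J$ into sets $J_1,\dots,J_k$ whose sizes differ by at most one. Choose $\bar u\in H_{t'}$ by (F2), and consider (A6) at $\bar u+\eta(0,x_1,\dots,x_k)$ with $\sum|x_i|\le1$. Using the coordinate $y$ of $t'$, substitute $x_1=x(y)-x_2-\dots-x_k$, and define
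$$\Psi(y,x_2,\dots,x_k,V,Y)=\eta^{-N}P\Big(\Big(T_{\bar u(S)}\big(\textstyle\sum_{i\in S}x_i\big)+\eta^NV_S\Big)_{S\ne[k]},\ T_{t'}(y)+\eta^NY\Big).$$
This polynomial has bounded degree. It vanishes when $V_S$ and $Y$ are the corresponding remainders in (A9).

Monomials containing $V$ or $Y$ have bounded coefficients, and those divisible by $Y^2$ have coefficients $O(\eta^N)$. Since the remainders are bounded, the part of $\Psi$ free of $V$ and $Y$ is bounded on a fixed box around zero. Its coefficients are therefore bounded too.

By (A7) and (F2), $|\partial_Y\Psi|=|\partial_YP|\ge d(t')^m/C$ at the actual values. Since $N>m$ and $\eta/d(t')$ is small, Step 2 applies with $x_i=\zeta_{J_i}$ and $\gamma=d(t')^m/C$.

The inputs $V_S$ have centers in $\Omega$ and index sets $\bigcup_{i\in S}J_i$ of size at most $(1-\frac1{2k})|J|$. So the recursion has depth $O(\ln\nu)$. Every level multiplies the cost by a constant. Every level except the first multiplies $L$ by a constant, because $d$ is bounded below on $\Omega$. Therefore
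$$v_t(\zeta_0+\dots+\zeta_\nu)\quad\text{is}\quad\big(\nu^C,\ \nu^Cd(t)^{-2m}\big)\text{-tame}.$$

**Step 5. Conclusion.** By (A9), $h(t+\eta x)=\Pi(y(x))+\eta^Nv_t(x)$ for a polynomial $\Pi$ of bounded degree. By (F1) and the choice of $N$,
$$\eta^Nd(t)^{-2m}\le\eta^3d(t)^m\le C\kappa\eta^3.$$
Together with (3), this bounds $\Pi$ on $[-1/2,1/2]$, and hence its coefficients, by $C\kappa\eta^3/d(t)$. Apply Step 2 to $\Pi(y)$ divided by this bound, and Step 4 to the remainder. It follows that
$$h\big(t+\eta(\zeta_0+\dots+\zeta_\nu)\big)\quad\text{is}\quad\big(\nu^C,\ \nu^C\kappa\eta^3/d(t)\big)\text{-tame}.$$
This gives (5) and (6) with $\nu^C\eta/d(t)$ in place of $\varepsilon$. The constant $C$ does not depend on $\eta$. Taking $\eta=\nu^{-A}d(t)$ with $A$ sufficiently large gives (5), (6), and, by (3), the required bound on $h'$. □
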